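# The Price of an Unknown Agent Order in Weakly Coupled Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, de Veciana and Shakkottai call a system of $m$ agents with $k$ arms each *weakly coupled* if its optimal collective arm can be built one agent at a time. Each agent takes the arm that is best for it against all but an $\epsilon<1/2$ fraction of the choices of the later agents. Their regret bound is polynomial in $m$ and $k$, and it presupposes that the order of the agents is known. We study what remains of this guarantee when the order is unknown. Assume Gaussian rewards, fixed reward gaps, and $\epsilon\ge e^{-m}$ bounded away from $1/2$. We prove that the optimal worst-case coefficient of $\log T$ in the regret lies between $k(cq)^m$ and $k(Cq)^m$ for constants $c,C>0$, where

$$q=\min\Big\{k,\ m,\ \frac{m}{L}\log\Big(2+\frac{kL}{m}\Big)\Big\},\qquad L=\log\frac1\epsilon .$$

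For fixed $\epsilon$ and $k\ge m/\epsilon$, the coefficient is $\Theta(mk\cdot m!)$. For $m\ge CkL$, it is at least $1-e^{-cm/k}$ times that of UCB on all $k^m$ collective arms. The reason is that a single system can produce almost every collective arm as the order varies. The scale $kL$ is optimal: for $m\le ckL$, at most $(k/2)^m$ collective arms can be produced.

## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**; *Multi-agent learning*.

## KEYWORDS

Bandit Algorithms, Weak Coupling, Lower Bounds, Order Independence

## 1 INTRODUCTION

When $m$ interfering access points each choose one of $k$ channels, a learner faces $k^m$ collective actions. Learning is practical only if the interference has some structure. Song, de Veciana and Shakkottai [17] proposed the *majority condition* for this purpose. Agent 1's optimal arm is its best reply to most choices of the others. Once that arm is fixed, the same holds for Agent 2, and so on. They learn the arms in this sequence and state a high-probability regret bound of $O((m-1)k\log k\log T)$. The constant absorbs the reward gaps and the largest loss in one round.

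The condition refers to a particular order of the agents, and that order can depend on the very quantities being learned. For example, suppose that colliding agents receive nothing, and that an agent alone on a channel receives its link gain times the channel quality. With enough channels, the condition then holds only if the agents are sorted by link gain. On the other hand, every generic collision system with enough channels satisfies the condition in *some* order (Proposition 2.1). To cover even the standard collision model, the result of [17] would have to extend to an unknown order.

There is reason to hope that it does. If "most choices" means "all choices", the procedure is iterated strict dominance. Its outcome does not depend on the order, and it is easy to learn. Moreover, rewards depend only on the arms played, so the order can influence an agent only through the arms of its predecessors. When $m\gg k$, those arms are mixed with the random choices of many other agents.

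We show that the extension is nevertheless impossible, and we measure by how much. Let $\epsilon\in[e^{-m},1/2)$ be the permitted fraction of exceptional environments, let $\gamma=1-2\epsilon$, and let $\Delta\le1/8$ be a lower bound on the reward gaps. Let $\Lambda$ be the optimal worst-case coefficient of $\log T$ for Gaussian rewards when the order is unknown. Section 2 gives the definitions. We make three contributions.

**1. The Regret Up to a Constant in the Base:** With $q$ as in the abstract,
$$k(cq)^m\le\Lambda\le k(Cq)^m/(\gamma^3\Delta^2)$$
(Theorem 4.5). The upper bound comes from a centralized algorithm and a robust form of order independence: over all orders, any system produces at most $(Cq)^m$ outcomes (Theorem 3.4). All our lower bounds hold for centralized learners, and hence for decentralized ones.

**2. With Many Arms, Every Candidate Order Has a Cost:** Fix $\epsilon$ and $\Delta$, and let $k\ge m/\epsilon$. If the order is known to lie in a set $\Pi$, the coefficient is $\Omega(mk|\Pi|)$ and $O(m^2k|\Pi|)$. For the set of all orders it is $\Theta(mk\cdot m!)$ (Theorem 4.3).

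**3. With Many Agents, the Condition Saves Almost Nothing:** If $m\ge Ck\log(1/\epsilon)$, then
$$(1-e^{-cm/k})\,\frac{2m(k^m-1)}{\Delta}\le\Lambda\le\frac{2m(k^m-1)}{\Delta}$$
(Corollary 4.9). The right side is achieved by UCB with no assumption on the coupling. For two arms per agent, this holds even when the exceptional environments form an exponentially small fraction $e^{-cm}$.

### 1.1 Related Work

**Multi-Agent Bandits.** The majority condition and the idea of voting over sampled environments are from [17]. Our algorithm applies that idea along every candidate order. Collision systems can be learned efficiently through their matching structure [3, 14]. Our lower bounds show that their majority property alone does not explain this. Bandits with a serial dictatorship [16] also involve an order, but there it is a priority rule that resolves collisions.

**Optimizing over Orders.** Efficient assignments are outcomes of serial dictatorships [1], and Proposition 2.1 uses this classical argument. The closest problem we know is that of Caragiannis and Rathi [5], who study the query complexity of finding the best serial dictatorship. For matchings, polynomially many queries suffice [4]. In the general model of [5], an agent's value is directly a function of the sequence of its predecessors. Here it is a function of a profile in $[k]^m$, and the majority requirement limits how much of the order a profile can convey.

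**Iterated Dominance.** Order independence of strict dominance is classical [2, 9], and learning under iterated dominance with bandit feedback is studied in [18, 19]. Cheng and Wellman [6] relax dominance by a tolerance in payoff. We know of no earlier bounds on the number of outcomes when the tolerance is a fraction of the opponents' profiles.

**Techniques.** We use the standard change of measure for regret [10, 12]. Our counting proof overlays two random restrictions, as in second-moment proofs of the spread lemma [15]. It then builds a container greedily, in the spirit of [11]. Our main construction selects, from many random codewords, one that suits the given profile, as in Gelfand–Pinsker coding [8].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 PROBLEM FORMULATION

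### 2.1 Weakly Coupled Systems

There are $m\ge2$ agents with $k\ge2$ arms each. We call a collective arm $x\in[k]^m$ a *profile*. A *system* consists of mean rewards $\mu_i:[k]^m\to[0,1]$ for $i\in[m]$. Playing $x$ reveals the $m$ values $\mu_i(x)$, each with independent $\mathcal N(0,1)$ noise. The *welfare* is $W=\sum_i\mu_i$. Unless stated otherwise,
$$0<\Delta\le\tfrac18,\qquad e^{-m}\le\epsilon<\tfrac12,\qquad \gamma=1-2\epsilon,\qquad L=\log(1/\epsilon),$$
$$q=\min\{k,\ m,\ (m/L)\log(2+kL/m)\}.$$
Since $L\le m$, we have $q\ge\log2$.

A *rule family* $f=(f_i)$ consists of maps $f_i:[k]^m\to[k]\cup\{\bot\}$ such that $f_i(y)$ does not depend on $y_i$. An arm *wins* for agent $i$ in the environment $y_{-i}$ if its mean there exceeds that of each other arm by at least $\Delta$. The rule family of a system returns the winning arm, or $\bot$ if there is none.

A *partial profile* $\sigma$ is a set of pairs (agent, arm) with distinct agents. These agents are *fixed*, and the others are *free*. Under $\mathbb P_\sigma$, the random profile $Y$ agrees with $\sigma$ and gives the free agents independent uniform arms. We say that $\sigma$ *offers* arm $a$ to a free agent $i$ if
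$$\mathbb P_\sigma(f_i(Y)=a)\ge1-\epsilon .$$
At most one arm is offered to each agent. A partial profile is *reachable* if it can be built from $\emptyset$ by repeatedly adding an offered pair. A reachable full profile is a *majority profile*. It is a majority profile *in order $\pi$* if the agents can be added in the order $\pi(1),\dots,\pi(m)$.

**Condition 1 (Majority Condition in Order $\pi$).** *The welfare has a unique maximizer $x^*$, and $x^*$ is a majority profile in order $\pi$.*

This is the $m$-agent form of Conditions 2 and 3 of [17], with the same $\gamma$. We have added uniqueness and made the gap $\Delta$ explicit. Both changes shrink the class, so our lower bounds also apply without them.

### 2.2 An Unknown Order, Regret

**Condition 2 (Majority Condition in Some Order).** *Condition 1 holds for at least one order $\pi$.*

In a *collision system*, $\mu_i(x)=\theta_{i,x_i}$ if no other agent plays $x_i$, and $\mu_i(x)=0$ otherwise.

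**Proposition 2.1.** *Let $k\ge m/\epsilon$. Consider a collision system with a unique optimum in which, for each $i$, the numbers $0,\theta_{i,1},\dots,\theta_{i,k}$ are at least $\Delta$ apart. Then Condition 2 holds. If $\theta_{i,a}=g_ih_a$ with distinct $g_i>0$, then Condition 1 holds only in the order of decreasing $g_i$.*

*Proof.* The optimum $x^*$ has no collision, since a colliding agent could move to an unused arm. Suppose that some agents have been fixed according to $x^*$. Let each free agent point to its favorite among the arms not held by fixed agents. That arm wins unless another free agent draws it, which has probability at most $m/k\le\epsilon$. So it is offered.

Some free agent points to its own arm in $x^*$. Otherwise, either an agent points to an arm unused in $x^*$, or the pointers form a cycle. In both cases, following them improves $W$. We fix that agent and continue.

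In the product case, the majority profile in order $\pi$ gives the $t$-th best arm to $\pi(t)$. By the rearrangement inequality, this is optimal only in the stated order. □

For a nonempty set $\Pi$ of orders, let $\mathcal C(\Pi)$ be the class of systems that satisfy Condition 1 for some $\pi\in\Pi$. Put $D_x=W(x^*)-W(x)$, and let $n_T(x)$ be the expected number of plays of $x$ in $T$ rounds. Then
$$\mathrm{Regret}_T=\sum_xD_x\,n_T(x).$$
An algorithm sees all rewards, controls all agents, and may know $\epsilon,\Delta,\Pi$ and $T$. It is *consistent* if its regret is $o(T^a)$ for every $a>0$ on every system in $\mathcal C(\Pi)$. Define
$$\Lambda(\Pi)=\inf_{\text{consistent}}\ \sup\ \limsup_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T},$$
where the supremum is over systems in $\mathcal C(\Pi)$ with $D_x\ge\Delta$ for all $x\ne x^*$. We write $\Lambda$ when $\Pi$ contains all $m!$ orders.

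**Remark 1 (No Exceptional Environments).** *For $\epsilon=0$, an unknown order is harmless. Start anywhere and make $m$ passes in which each agent moves to a best reply. By induction, from pass $t$ onward the agents $\pi(1),\dots,\pi(t)$ play according to $x^*$. Thus $m^2$ best-arm identifications find $x^*$.*

## 3 ALGORITHM DESIGN AND ANALYSIS

### 3.1 Building Blocks

**Lemma 3.1 (Median Elimination [7]).** *For $\xi\in(0,1/2)$, there is a procedure $\mathsf{BAI}(\xi)$ that uses at most $Ck\Delta^{-2}\log(1/\xi)$ rounds in a fixed environment. It returns the winning arm, if there is one, with probability at least $1-\xi$.*

The result in [7] finds a $(\Delta/4)$-optimal Bernoulli arm at this cost. We apply it to the indicator that the reward exceeds $1/2$. This shrinks gaps by a factor of at most 3, since the standard normal density exceeds $1/3$ on $[-1/2,1/2]$.

**Lemma 3.2 ([13], Theorem 8.1, rescaled to variance $m$).** *Run on the summed rewards of a set $\mathcal X\ni x^*$ of profiles, asymptotically optimal UCB satisfies*
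$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\le\sum_{x\in\mathcal X\setminus\{x^*\}}\frac{2m}{D_x}.$$

Taking $\mathcal X=[k]^m$ gives
$$\Lambda\le 2m(k^m-1)/\Delta.\tag{1}$$

### 3.2 Algorithm for an Unknown Order

Let $\xi=\epsilon\gamma/4$. The subroutine $\mathsf{Test}(\sigma,i)$ draws $\lceil\xi^{-2}\log T\rceil$ independent environments from $\mathbb P_\sigma$ and runs $\mathsf{BAI}(\xi)$ for agent $i$ in each. It *accepts* an arm that is returned in at least a fraction $1-\epsilon-2\xi$ of the runs. This fraction exceeds $1/2$, so at most one arm is accepted.

**Algorithm 1** Voting Along All Candidate Orders

- **Phase 1.** Set $\mathcal X=\emptyset$. For each $\pi\in\Pi$, start from $\sigma=\emptyset$, and for $t=1,\dots,m$:
  1. Run $\mathsf{Test}(\sigma,\pi(t))$, or reuse its result if it has been run before.
  2. If it accepts an arm $a$, add $(\pi(t),a)$ to $\sigma$. Otherwise abandon $\pi$.
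  3. If $\sigma$ is now a full profile, add it to $\mathcal X$.
- **Phase 2.** Run UCB on $\mathcal X$ until time $T$. If $\mathcal X$ is empty, play arbitrarily.

### 3.3 Regret Analysis

*3.3.1 Counting Reachable Partial Profiles.* The cost of Phase 1 depends on how often different orders lead to the same partial profile. We show that, from any $\sigma$, the offered pairs lie in a single partial profile $g$, apart from exceptions of small total weight.

**Lemma 3.3.** *Let $p\le1$ satisfy $\lambda:=pm\ge1$, $K:=pk\ge1$ and $L\ge32\lambda\log(2+K)$. For any rule family, at most $2e^\lambda p^{-t}$ partial profiles can be obtained from a given $\sigma$ by successively adding $t$ offered pairs.*

*Proof.* Fix $\sigma$. For a partial profile $g$ on the free agents, define
$$\omega_g(i,a)=\sum_{\tau\subseteq g:\ \sigma\cup\tau\text{ offers }a\text{ to }i}p^{|\tau|}.$$
These weights cannot decrease when $g$ is extended. Put $\zeta=2e^{-4\lambda}$.

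*Step 1: conflicting offers have small weight.* We claim that for every $g$ and $i$,
$$\sum_{a\ne b}\omega_g(i,a)\,\omega_g(i,b)\le\zeta^2/2.\tag{2}$$
If $\sigma\cup\tau$ offers $a$ to $i$, let $E_\tau=\{f_i(Y)\ne a\}$. If $\tau,\tau'\subseteq g$ lead to different offers, then $E_\tau\cup E_{\tau'}$ is certain. In particular, the probabilities of these two events under $\mathbb P_{\sigma\cup\tau\cup\tau'}$ sum to at least 1. By symmetry, the left side of (2) is at most
$$2\sum_{\tau}p^{|\tau|}\sum_{\tau'\subseteq g}p^{|\tau'|}\,\mathbb P_{\sigma\cup\tau\cup\tau'}(E_\tau),$$
where $\tau$ ranges over the subsets of $g$ that lead to an offer to $i$.

The density of $\mathbb P_{\sigma\cup\tau\cup\tau'}$ with respect to $\mathbb P_{\sigma\cup\tau}$ is $k^{|\tau'\setminus\tau|}$ when $Y$ agrees with $\tau'\setminus\tau$, and is zero otherwise. Hence the inner sum equals
$$(1+p)^{|\tau|}\ \mathbb E_{\sigma\cup\tau}\big[\mathbb 1_{E_\tau}(1+K)^X\big],$$
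where $X$ counts the pairs of $g\setminus\tau$ with which $Y$ agrees. This $X$ is binomial, with at most $m$ trials and success probability $1/k$.

Let $\beta=\log(2+K)>1$, so that $(1+K)^{1+1/\beta}\le e(1+K)\le6K$. Hölder's inequality with exponents $1+\beta$ and $1+1/\beta$ bounds the expectation by
$$\epsilon^{1/(1+\beta)}\,\mathbb E(6K)^X\le e^{-L/(2\beta)}(1+6p)^m\le e^{-10\lambda}.$$
Both $(1+p)^{|\tau|}$ and $\sum_\tau p^{|\tau|}$ are at most $e^\lambda$. The total is at most $2e^{-8\lambda}$, which proves (2).

*Step 2: choosing $g$.* Start with $g=\emptyset$. While some free agent $i$ outside $g$ has $\Omega:=\sum_a\omega_g(i,a)>\zeta$, add to $g$ the pair $(i,a)$ of largest weight. By (2),
$$\Omega\,\omega_g(i,a)\ge\sum_b\omega_g(i,b)^2\ge\Omega^2-\zeta^2/2\ge\Omega^2/2 .$$
So the added pair has weight at least $\zeta/2$, and this remains true as $g$ grows.

Consider the final $g$. For an agent in $g$, (2) shows that its other arms have total weight at most $\zeta$. For a free agent outside $g$, all arms together have weight at most $\zeta$. Therefore
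$$\sum_{(i,a)\notin g}p\,\omega_g(i,a)\le pm\zeta=2\lambda e^{-4\lambda}\le\tfrac12.\tag{3}$$

*Step 3: induction on $t$, for all $\sigma$ at once.* The case $t=0$ is clear. Extensions contained in $g$ number at most $\binom mt\le(1+p)^mp^{-t}\le e^\lambda p^{-t}$. Any other extension first adds some $\tau\subseteq g$, then an offered pair $(i,a)\notin g$, and then $t-|\tau|-1$ further pairs. By induction and (3), these extensions number at most
$$2e^\lambda p^{-t}\sum_{(i,a)\notin g}p\,\omega_g(i,a)\le e^\lambda p^{-t}.\qquad\square$$

**Theorem 3.4.** *Any rule family has at most $(Cq)^m$ reachable partial profiles. In particular, it has at most $(k/2)^m$ majority profiles if $m\le ckL$.*

*Proof.* A sequence of distinct agents determines at most one reachable partial profile. So their number is at most
$$\min\{(k+1)^m,\ e\cdot m!\}\le(2\min\{k,m\})^m.\tag{4}$$
This suffices if $32q>\min\{k,m\}$.

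Otherwise $q=(m/L)\log(2+kL/m)$, and we take $p=1/(32q)$. Then $\lambda,K\ge1$ and $32\lambda\log(2+kL/m)=L$. In particular $\lambda\le L$, so $K\le kL/m$ and Lemma 3.3 applies. Summing over $t$ gives at most $2(m+1)e^m(32q)^m$.

The last claim follows from $q/k\le z^{-1}\log(2+z)$ with $z=kL/m$. □

*3.3.2 Regret.* We now bound the number of tests that Algorithm 1 runs.

**Theorem 3.5.** *Algorithm 1 is consistent, and it gives*
$$\Lambda(\Pi)\le\frac{Cmk\,\min\{m|\Pi|,\ m!\}}{(\epsilon\gamma)^3\Delta^2},\qquad\Lambda\le\frac{k(Cq)^m}{\gamma^3\Delta^2}.$$

*Proof.* In a given test, let $h(a)$ be the probability that one run returns $a$. By Hoeffding's inequality, all empirical frequencies in all tests are within $\xi$ of their means, except with probability $O(T^{-2})$ as $T\to\infty$. The exceptional event contributes $o(1)$ to the regret, and we assume that it does not occur.

An offered arm has $h(a)\ge1-\epsilon-\xi$ and is accepted. Hence $x^*\in\mathcal X$. Suppose that at most $Q$ distinct tests are run, so that also $|\mathcal X|\le Q$. Each round costs at most $m$. Phase 1 therefore has regret at most $CQmk\,\xi^{-3}\Delta^{-2}\log T$. Lemma 3.2 applies to each of the finitely many possible sets $\mathcal X$, and this proves consistency. When all welfare gaps are at least $\Delta$, Phase 2 adds at most $2mQ/\Delta$ to the coefficient.

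There is at most one test for each nonempty prefix of an order in $\Pi$. Thus we may take $Q=\min\{m|\Pi|,\,e\cdot m!\}$, which gives the first bound.

For the second bound, it suffices to show that at most $(Cq)^m$ partial profiles are visited. Indeed, each has at most $m$ tests, and $\epsilon^{-3}\le e^{3m}$. If $\epsilon>1/16$, then $q\ge\min\{k,m\}/4$, and the count (4) applies to the visited partial profiles.

If $\epsilon\le1/16$, let $\tilde f_i(y)$ be a most likely output of $\mathsf{BAI}(\xi)$ in environment $y_{-i}$. An accepted arm $a$ has $h(a)\ge1-\epsilon-3\xi\ge1-2\epsilon$. Wherever $\tilde f_i\ne a$, the output differs from $a$ with probability at least $1/2$. Hence
$$\mathbb P_\sigma(\tilde f_i(Y)\ne a)\le4\epsilon\le\sqrt\epsilon .$$
Every visited partial profile is therefore reachable for $\tilde f$ with parameter $\sqrt\epsilon$. This change of parameter at most doubles $q$, and Theorem 3.4 finishes the proof. □

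## 4 LOWER BOUNDS

### 4.1 From Majority Profiles to Regret

**Lemma 4.1 (Change of measure [10, 12]).** *Let $\mu,\mu'\in\mathcal C(\Pi)$ have different optima. A consistent algorithm run on $\mu$ satisfies*
$$\sum_xn_T(x)\cdot\tfrac12\|\mu(x)-\mu'(x)\|_2^2\ge(1-o(1))\log T.$$

*Proof.* The left side is the divergence between the two laws of the history. Let $E$ be the event that the optimum of $\mu$ is played fewer than $T/2$ times. Consistency gives $\mathbb P_\mu(E)+\mathbb P_{\mu'}(E^c)\le T^{-1+o(1)}$. Now apply the Bretagnolle–Huber inequality [13, Theorem 14.2]. □

A rule family *has teams* if it never returns $\bot$, and the agents can be partitioned into teams of size at least 2 so that no agent's rule depends on the arms of its own team.

**Lemma 4.2.** *If a rule family has teams and has $N$ majority profiles, then $\Lambda\ge2m(N-1)/\Delta$.*

*Proof.* Let $b_i(y)=\mathbb 1\{y_i=f_i(y)\}$, and let $i^+$ follow $i$ in a cyclic order of its team. For any $V:[k]^m\to[0,2\Delta]$, set
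$$\mu_i(y)=\tfrac12+\tfrac14\big(b_i(y)-b_{i^+}(y)\big)+V(y)/m\ \in[0,1].$$
The term $b_{i^+}$ does not depend on $y_i$. So in every environment, the arm $f_i(y)$ leads by at least $1/4-2\Delta/m\ge1/8$. The rule family of this system is thus $f$ for every $V$, while the welfare is $m/2+V$.

Fix a majority profile $x^0$ and take $V=\Delta\mathbb 1_{\{x^0\}}$. For another majority profile $x$ and $\delta\in(0,\Delta]$, compare it with $V+(\Delta+\delta)\mathbb 1_{\{x\}}$. Both systems satisfy Condition 2, so Lemma 4.1 gives
$$n_T(x)\ge(1-o(1))\,\frac{2m\log T}{(\Delta+\delta)^2}.$$
Multiply by $D_x=\Delta$, sum over $x$, and let $\delta\to0$. □

In these systems, every agent's best arm leads by at least $1/8$ in every environment. None of the environments is hard in the sense of [17].

### 4.2 Many Arms

**Theorem 4.3.** *If $k\ge m/\epsilon$, then for every nonempty $\Pi$,*
$$\Lambda(\Pi)\ge\frac{mk\,|\Pi|}{8(4\Delta^2+m/k)}.$$
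*Together with Theorem 3.5, this gives $\Lambda=\Theta(mk\cdot m!)$ in this range, for fixed $\epsilon$ and $\Delta$.*

*Proof.* Let $f_i(y)$ be the lowest arm that no other agent uses. Suppose that $\pi(1),\dots,\pi(t-1)$ hold the arms $1,\dots,t-1$. Then $f_{\pi(t)}=t$ unless a later agent draws $t$, which has probability at most $m/k\le\epsilon$. Hence the profile $x^\pi$ with $x^\pi_{\pi(t)}=t$ is a majority profile in order $\pi$.

Let $x^0=x^{\pi_0}$ for some $\pi_0\in\Pi$. Set $\mu_i(x^0)=1/2$, and $\mu_i(y)=\Delta\mathbb 1\{y_i=f_i(y)\}$ for $y\ne x^0$. Since $x^0_i=f_i(x^0)$ for all $i$, this system has rule family $f$. It lies in $\mathcal C(\Pi)$, and $D_y\ge m/4$ for $y\ne x^0$.

For $\pi\in\Pi$ and an arm $a>m$, let $H=H_{\pi,a}$ consist of the $k$ profiles in which $\pi(t)$ plays $t$ for $t\le m-2$ and $\pi(m-1)$ plays $a$. Note that $x^0\notin H$. Given $x\in H$, raise $\mu_{\pi(m-1)}$ to $2\Delta$ on $H\setminus\{x\}$, and raise all means at $x$ to 1. Then $x$ is the unique optimum. It is a majority profile in order $\pi$, for the following reasons.

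- For $t\le m-2$, the means of $\pi(t)$ change only at $x$, where it plays $t$. So arm $t$ still wins wherever it did.
- For $\pi(m-1)$, arm $a$ wins in each of the $k$ remaining environments, except possibly the one that agrees with $x^0$.
- For $\pi(m)$, its arm in $x$ wins in the one remaining environment.

Lemma 4.1 gives $2\Delta^2n_T(H)+\frac m2n_T(x)\ge(1-o(1))\log T$, where $n_T(H)=\sum_{y\in H}n_T(y)$. Averaging over $x\in H$ yields
$$n_T(H_{\pi,a})\ge\frac{(2-o(1))\log T}{4\Delta^2+m/k}.$$

A profile $y$ belongs to $H_{\pi,a}$ for at most two pairs $(\pi,a)$. To see this, note that $y$ and the agent $\pi(m)$ determine the pair. If an arm in $[m-2]$ is used twice, then $\pi(m)$ is one of its two users. Otherwise $\pi(m)$ is one of the two agents with arms above $m-2$.

Summing over the $|\Pi|(k-m)\ge|\Pi|k/2$ pairs and using $D_y\ge m/4$ proves the bound. □

**Remark 2 (An Almost Known Order).** *Suppose that each agent's position is known to within one place. Then $|\Pi|$ is the Fibonacci number $F_{m+1}$. For $k\ge m/\epsilon$, the coefficient is therefore already exponential in $m$.*

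### 4.3 All Parameters

We now let groups of agents occupy each arm. Two teams take turns, and each reads the progress of the other.

**Lemma 4.4.** *If $q\ge16$, some rule family with teams has at least $\max\{2,(q/44)^m\}$ majority profiles.*

*Proof.* Let $u=\lfloor q/8\rfloor\ge2$ and $d=\lfloor m/(2u)\rfloor\ge m/(4u)$. Form teams $A$ and $B$ of $ud$ agents each, with the following rules.

- The rule of $A$ is the least $a\in[u]$ played by fewer than $d$ members of $B$.
- The rule of $B$ is the largest $a\in[u]$ such that each of $1,\dots,a$ is played by at least $d$ members of $A$.

A rule returns 1 if no such $a$ exists. The remaining agents are *passengers* of $A$: they join that team and follow its rule, but no rule reads their arms.

Take any $x\in[u]^m$ in which $A$ and $B$, without passengers, each have exactly $d$ members on every arm of $[u]$. For $a=1,\dots,u$, fix the members and passengers of $A$ with $x_i=a$, and then the members of $B$ with $x_i=a$. The rule of the agent being fixed returns $a$ unless at least $d$ free members of the other team draw one specified arm ($a$ or $a+1$, respectively). This has probability at most $\binom{ud}{d}k^{-d}\le(eu/k)^d$.

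Put $z=kL/m$. Considering $z\le2$ and $z>2$ separately gives
$$k/q\ge\max\{1,\ z/\log(2+z)\}\ge\tfrac12\sqrt{2+z}.$$
Hence $k/(eu)\ge\sqrt{2+z}$, and
$$d\log\frac{k}{eu}\ge\frac{m}{8u}\log(2+z)\ge\frac mq\log(2+z)\ge L.$$
So every such $x$ is a majority profile. Their number is at least 2, and it equals
$$\Big(\frac{(ud)!}{(d!)^u}\Big)^2u^{m-2ud}\ge(u/e)^m\ge(q/44)^m.\qquad\square$$

Thus Theorem 3.4 is sharp up to the value of $C$.

**Theorem 4.5.** *For $m,k\ge2$, $e^{-m}\le\epsilon<1/2$ and $\Delta\le1/8$,*
$$k(cq)^m\le\Lambda\le\frac{k(Cq)^m}{\gamma^3\Delta^2}.$$

*Proof.* The upper bound is in Theorem 3.5. If $k\ge m/\epsilon$, then Theorem 4.3 gives $\Lambda\ge mk\cdot m!/8\ge k(cq)^m$.

Otherwise $k\le me^m\le e^{2m}$, so it is enough to prove $\Lambda\ge(cq)^m$. For $q\ge16$, this follows from Lemmas 4.2 and 4.4. For $q<16$, take $\mu_i(y)=\Delta\mathbb 1\{y_i=1\}$, and compare it with the system in which $\mu_m(1,\dots,1,2)$ is raised to $2\Delta$. Lemma 4.1 gives $\Lambda\ge1/(2\Delta)\ge(q/16)^m$. □

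### 4.4 Many Agents

Lemma 4.4 reaches only an exponentially small fraction of the profiles. We now reach almost all of them.

**Theorem 4.6.** *If $m\ge CkL$, some rule family with teams has at least $(1-e^{-cm/k})k^m$ majority profiles.*

The two teams of Lemma 4.4 act as a clock that ticks once per arm. On a typical profile, a tick can succeed if the arm has roughly its expected number of users. But when $m/k$ is constant and $k$ is large, many arms have no user at all, and the clock would stop.

We therefore process the arms in blocks. Within a block, a *seed* relabels the arms separately for each agent, and we choose a seed that makes the loads even. The seed is recorded by which members of a third team have been fixed. Two copies of this device alternate, and each writes the other's next seed.

*4.4.1 The Construction.* Let $n=\lfloor m/6\rfloor$ and $\alpha=n/k$. Since $L>\log2$, we may assume that $\alpha$ exceeds any given absolute constant. There are two *modules* $r\in\{0,1\}$. Module $r$ has *clock teams* $A_r,B_r$ and a *memory team* $M_r$, each of size $n$. The remaining agents are passengers of $M_0$.

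Set $\eta=1/32$, $c_0=\eta^2/4$ and $\kappa=c_0/4$. We use Bernstein's inequality in the following form. If $X$ is a sum of independent terms in $[-1,1]$ whose second moments sum to at most $v$, then
$$\mathbb P(|X-\mathbb EX|\ge\eta v)\le2e^{-c_0v}.\tag{5}$$

**Blocks.** Split $[k]$ into consecutive blocks $I_1,\dots,I_J$ of sizes $w_j\le k/2$. We require that $w_1=w_J=1$, that consecutive sizes differ by at most 1, and that no size occurs more than four times. To obtain such sizes, start from $1,2,\dots,w,\dots,2,1$ with $w=\lfloor\sqrt k\rfloor$. Split the remainder $k-w^2\le2w$ into at most two parts of size at most $w$, and insert each beside an equal term. It follows that
$$\sum_je^{-\beta w_j}\le8e^{-\beta}\qquad(\beta\ge1).\tag{6}$$
Write $I_{<j}=I_1\cup\dots\cup I_{j-1}$ and $I_0=I_{J+1}=\emptyset$.

**Seeds.** Block $j$ has its own set $Z_j$ of $\lceil e^{\kappa\alpha w_j}\rceil$ seeds. A seed $z\in Z_j$ assigns a uniform sign $\chi_z(i)\in\{\pm1\}$ to each memory agent $i$. It assigns a uniform bijection $\phi_{z,i}:[w_j]\to I_j$ to each clock agent $i$. All these choices are independent, and together we call them the *code*. In a profile $y$, clock agent $i$ is in *slot* $s$ of seed $z$ if $y_i=\phi_{z,i}(s)$.

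**Reading a memory team.** For a memory team $M$ and $z\in Z_j$, let
$$S_z(y)=\sum_{i\in M}\chi_z(i)\,\mathbb 1\{y_i\in I_j\}.$$
The seed $z$ *fires* if $S_z(y)\ge\alpha w_j/8$. If exactly one seed fires, it is the *reading* of $M$. Otherwise the reading is a default seed, fixed in advance in $Z_1$ for $M_0$ and in $Z_J$ for $M_1$.

**Reading a clock team.** Given $z\in Z_j$, let $U_b(y)$ be the number of members in slot $b$. The *reading* of the team is the least $t\in\{0,\dots,w_j\}$ that maximizes $\sum_{b\le t}(U_b(y)-h_j)$, where
$$h_j=\alpha\Big(\frac32-\frac{|I_{<j}|+w_j/2}{k}\Big).$$

**Rules.** Let $z\in Z_j$ be the reading of $M_r$, and let $s_A,s_B$ be the readings of $A_r,B_r$ given $z$.

- For $i\in A_r$, the rule is $\phi_{z,i}(s_B+1)$.
- For $i\in B_r$, the rule is $\phi_{z,i}(s_A)$.
- For $i\in M_{1-r}$, the rule is the $(s_A+s_B+1)$-th smallest arm of $I_{j+r-1}\cup I_{j+r}$.

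A rule returns 1 when its index is out of range. No rule depends on the agent's own team, so this family has teams.

*4.4.2 Soundness of the Readings.* Fix a target profile $x$. Agents will always be fixed to their arms in $x$.

A memory team *stores* $z\in Z_j$ if its fixed members are exactly those with $x_i\in I_{<j}$, together with those with $x_i\in I_j$ and $\chi_z(i)=1$. It is *blank* if none or all of its members are fixed. Its *states* are the stored seeds and these two blank states.

A clock team is *at position* $(z,s)$, for $z\in Z_j$ and $0\le s\le w_j$, if its fixed members are exactly those with $x_i\in I_{<j}$, together with those in slots $1,\dots,s$ of $z$ under $x$. A seed is *balanced* for a module if, in each of its two clock teams, the slot counts under $x$ differ by at most 1.

Call $x$ *typical* for the code if the following three properties hold.

- **(T1)** In each clock team and for each $j$, the number of members with $x_i\in I_j$ is within $\eta\alpha w_j$ of $\alpha w_j$.
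- **(T2)** For each module and each $j$, some seed in $Z_j$ is balanced.
- **(T3)** For each memory team, state $\rho$ and seed $z\in Z_j$, consider the mean of $S_z(Y)$ over the free members' arms. It is at least $3\alpha w_j/16$ if $\rho=z$, and at most $\alpha w_j/16$ otherwise.

**Lemma 4.7.** *For some code, all but a $Ce^{-c\alpha}$ fraction of the profiles are typical.*

*Proof.* Draw $x$ uniformly and independently of the code. By averaging, it suffices to bound the probability that each property fails. For (T1), use (5) and (6).

For (T2), condition on an $x$ that satisfies (T1), and write $w=w_j$. The slot counts of one seed in one team are multinomial, with $N\le2\alpha w$ trials and $w$ equally likely cells. They are independent across seeds and teams. In a most likely count vector, the entries differ by at most 1. There are at most $\binom{N+w}{w}\le(9\alpha)^w$ count vectors, so a seed is balanced with probability at least $(9\alpha)^{-2w}$. For large $\alpha$, the probability that no seed in $Z_j$ is balanced is at most
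$$\exp\big(-e^{\kappa\alpha w}(9\alpha)^{-2w}\big)\le e^{-\alpha w}.$$
Now sum using (6).

For (T3), let $F_\rho$ be the set of fixed members in state $\rho$. The mean in question is $P_{\rho,z}+(w_j/k)Q_{\rho,z}$, where
$$P_{\rho,z}=\sum_{i\in F_\rho}\chi_z(i)\mathbb 1\{x_i\in I_j\},\qquad Q_{\rho,z}=\sum_{i\in M\setminus F_\rho}\chi_z(i).$$
Whether $i\in F_\rho$ depends only on $x_i$ and the signs of $i$. So each expression is a sum of $n$ independent terms.

If $\rho\ne z$, both have expectation zero, because $\chi_z$ is independent of $(x,F_\rho)$. If $\rho=z$, then $\mathbb EP_{z,z}=\alpha w_j/2=-\mathbb EQ_{z,z}$. Since $w_j\le k/2$, the combined expectation is then at least $\alpha w_j/4$.

Thus (T3) holds if every $P_{\rho,z}$ is within $\eta\alpha w_j$ of its expectation and every $Q_{\rho,z}$ is within $\eta n$ of its expectation. By (5), these events fail with probability at most $2e^{-c_0\alpha w_j}$ and $2e^{-c_0n}$, respectively.

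For a given $z\in Z_j$, the variable $P_{\rho,z}$ is zero in all states before block $j$, including the state with no member fixed. It is one and the same variable in all states after block $j$, including the state with all members fixed. So only $|Z_j|+1$ variables $P_{\rho,z}$ need to be controlled for this $z$. For the variables $Q_{\rho,z}$, there are at most $2ke^{\kappa n}$ seeds and $3ke^{\kappa n}$ states. The failure probability for one memory team is therefore at most
$$\sum_j12e^{(2\kappa-c_0)\alpha w_j}+12k^2e^{(2\kappa-c_0)\alpha k}\le Ce^{-c_0\alpha/2}.\qquad\square$$

**Lemma 4.8.** *Let $x$ be typical. Each of the following holds with probability at least $1-Ce^{-c\alpha}$ over the free agents' arms.*

*(a) A memory team that stores $z$ has reading $z$. A blank memory team has its default reading.*

*(b) If $z$ is balanced for a module, a clock team of that module at position $(z,s)$ has reading $s$ given $z$.*

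*Proof.* (a) By (T3), an error requires some $S_{z'}$ with $z'\in Z_j$ to deviate from its mean by at least $\alpha w_j/16$. The second moments of its random terms sum to at most $\alpha w_j$. By (5) and (6), the error probability is at most $\sum_j2|Z_j|e^{-c_0\alpha w_j}\le Ce^{-c\alpha}$.

(b) Let $z\in Z_j$, and let $n'$ be the number of free members. By (T1),
$$\big|n'-n+\alpha(|I_{<j}|+w_j/2)\big|\le\alpha w_j/2+\eta\alpha k .$$
Hence $n'/k$ is within $\alpha/4+\eta\alpha$ of $h_j-\alpha/2$.

The free members contribute $n'/k$ in expectation to each $U_b$. The fixed members contribute nothing if $b>s$. By balance and (T1), they contribute at least $(1-\eta)\alpha-1$ if $b\le s$. For $\alpha\ge16$ it follows that
$$\mathbb EU_b-h_j\ge\alpha/8\quad(b\le s),\qquad\mathbb EU_b-h_j\le-\alpha/8\quad(b>s).$$

Suppose that $t\ne s$ is a maximizer, and put $d=|t-s|$. Then the number of free members in the $d$ slots between $s$ and $t$ deviates from its mean by at least $\alpha d/8$. That number is binomial with mean at most $\alpha d$. By (5), the error probability is at most $4\sum_{d\ge1}e^{-c_0\alpha d}$. □

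*4.4.3 The Order.*

*Proof of Theorem 4.6.* Take the code of Lemma 4.7 and a typical $x$. For each module $r$ and block $j$, choose a balanced seed $z_{r,j}\in Z_j$. Every seed of a block of size 1 is balanced, so we may take $z_{0,1}$ and $z_{1,J}$ to be the defaults.

A rule uses at most three readings. If the constant in $m\ge CkL$ is large enough, their error probabilities in Lemma 4.8 sum to at most $\epsilon$. So whenever Lemma 4.8 applies to the teams that a rule reads, the arm computed from the correct readings is offered.

We fix the agents in *runs* $(r,j)$, in the sequence
$$(0,1),\ (1,1),\ (0,2),\ (1,2),\ \dots,\ (0,J),\ (1,J).$$
We maintain two invariants at the start of run $(r,j)$. First, $M_r$ stores $z=z_{r,j}$, or it is blank with default $z$. Second, $A_r$ and $B_r$ are at position $(z,0)$. Both hold for run $(0,1)$, when nobody is fixed. The team $M_r$ is left unchanged during run $(r,j)$.

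*Advancing the clock.* Suppose that the two clock teams are at slots $(s,s)$ with $s<w_j$. Each member of $A_r$ in slot $s+1$ is offered $\phi_{z,i}(s+1)=x_i$. Fixing one of them does not affect the offers to its teammates, so we fix them all. Each member of $B_r$ in slot $s+1$ is then offered $x_i$, and we fix these as well. The clock thus passes through
$$(0,0),\ (1,0),\ (1,1),\ \dots,\ (w_j,w_j).$$
Position $(z,w_j)$ coincides with $(z',0)$ for every $z'\in Z_{j+1}$. This preserves the second invariant.

*Writing the other memory.* Along the way, $s_A+s_B+1$ takes every value in $[2w_j+1]$. The set $I_{j+r-1}\cup I_{j+r}$ has at most $2w_j+1$ arms. Each of them is therefore offered at some point to all free members of $M_{1-r}$. Fixing these members does not affect the readings of module $r$. So we may fix any of them whose target arm lies in this set, and we do so as follows.

- In run $(0,j)$, fix the remaining members of $M_1$ with $x_i\in I_{j-1}$. If $j<J$, also fix those with $x_i\in I_j$ and $\chi_{z_{1,j}}(i)=1$, so that $M_1$ stores $z_{1,j}$. If $j=J$, fix all those with $x_i\in I_J$, so that $M_1$ is blank with default $z_{1,J}$.
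- In run $(1,j)$, fix the remaining members and passengers of $M_0$ with $x_i\in I_j$. If $j<J$, also fix the members with $x_i\in I_{j+1}$ and $\chi_{z_{0,j+1}}(i)=1$, so that $M_0$ stores $z_{0,j+1}$.

This preserves the first invariant. After run $(1,J)$ every agent is fixed, so $x$ is a majority profile. Since $\alpha\ge m/(12k)$ is large, Lemma 4.7 gives the stated count. □

**Corollary 4.9.** *If $m\ge Ck\log(1/\epsilon)$ and $\Delta\le1/8$, then*
$$(1-e^{-cm/k})\,\frac{2m(k^m-1)}{\Delta}\le\Lambda\le\frac{2m(k^m-1)}{\Delta}.$$

*Proof.* Combine Theorem 4.6, Lemma 4.2 and (1), decreasing $c$ if necessary. □

## 5 CONCLUSION

The polynomial regret available under the majority condition depends on knowing the order of the agents. Without the order, and with fixed gaps and margin $\gamma$, the worst-case coefficient of $\log T$ is that of a search over about $q$ arms per agent. It is factorial in $m$ when arms are plentiful. Once $m$ exceeds a constant multiple of $k\log(1/\epsilon)$, it nearly equals the coefficient for an arbitrary system.

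Two questions remain. Outside the regimes of Theorem 4.3 and Corollary 4.9, we determine the base of the exponential only up to a constant factor. Also, our hard systems are abstract reward tables. It would be useful to know which physical interference models, beyond collisions, allow the order to be learned efficiently.
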